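# Renewable Huber estimation in nearly linear dimension for streaming datasets with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The renewable Huber estimator of Jiang, Liang and Yu (2024) fits a linear model with $p$ coefficients from the current data batch and $O(p^2)$ stored numbers. Its asymptotic normality is known when $p=o(\sqrt{N/\log N})$, where $N$ is the cumulative sample size. We extend this to nearly linear dimension. Suppose that the covariates are sub-exponential, and that the errors are conditionally symmetric with a density bounded above and away from zero on a neighbourhood of the interval where the loss is quadratic. Take a bandwidth of order $(p/N)^{1/4}$, which is wider than originally proposed. If the first batch has size $N_1$ with $p\log^7N_1=o(N_1)$, then every linear contrast is asymptotically normal with the full-data variance. Moreover, the renewable and full-data estimators agree to first order, simultaneously over all coordinates and all updates. Later batches may have any sizes, and the errors need no moments. For centred Gaussian covariates and independent errors, $p=o(N_1)$ suffices for asymptotic normality with any uniformly vanishing bandwidths. In a Gaussian-design example, no regression equivariant estimator has this limit law when $p/N$ tends to a constant in $(0,1)$.

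**MSC2020 subject classifications:** Primary 62F35, 62J05; secondary 62E20, 62L12.

**Keywords and phrases:** Huber loss, streaming data, renewable estimation, increasing dimension, Bahadur representation.

## 1. Introduction

When observations arrive without end, they cannot all be kept, and an estimate must be revised from the newest batch and a summary of the past. Write $D_1,D_2,\ldots$ for the batches, $n_j$ for their sizes and $N_b=n_1+\cdots+n_b$. Schifano et al. (2016) gave such updates for estimating equations under a bound on $b$. The renewable estimator of Luo and Song (2020) dispenses with that bound in generalized linear models.

Outliers call for a robust version. Consider independent copies $(X_i,Y_i)$ from the model

$$Y=X^\top\beta_0+\varepsilon,\qquad \beta_0\in\mathbb R^p. \tag{1.1}$$

Fix $\tau>0$, and let $\ell_\tau(r)$ equal $r^2/2$ for $|r|\le\tau$ and $\tau|r|-\tau^2/2$ otherwise. With all data at hand, one would use the estimator of Huber (1973),

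$$\hat\beta_b^*=\arg\min_\beta\sum_{i\le N_b}\ell_\tau(Y_i-X_i^\top\beta). \tag{1.2}$$

Jiang, Liang and Yu (2024), henceforth JLY, constructed a renewable counterpart $\hat\beta_b$ by smoothing the second derivative of $\ell_\tau$. For symmetric errors, their Theorem 2.2 gives each contrast $\alpha^\top\hat\beta_b$ the full-data limit law, provided that

$$p=O(N_1^{c})\ \text{ for some }c<1\qquad\text{and}\qquad p=o\big(\sqrt{N_b/\log N_b}\big). \tag{1.3}$$

The second condition asks for more than $p^2$ observations before a confidence interval is justified.

A similar restriction appears in later work. The one-pass Bernstein–von Mises theorem of Lee et al. (2026) has an error of order $p/\sqrt N$, up to logarithms. Gao et al. (2026) and Ham, Yu and Jacobson (2026) allow large $p$ by assuming sparsity. Agrawalla, Balasubramanian and Ghosal (2026) reach $N\gtrsim p^{1+\delta}$ without sparsity. Their result concerns the last iterate of stochastic gradient descent under squared loss, normalized by its own variance.

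For full-data M-estimators, Portnoy (1985) and Mammen (1989) reach $p$ of order $N^{2/3}$ up to logarithms, and Lin et al. (2024) obtain this order by a jackknife correction. When $p$ is proportional to $N$, the classical variance formula fails (El Karoui et al., 2013; Donoho and Montanari, 2015), although coordinates can remain asymptotically normal (Lei, Bickel and El Karoui, 2018). These full-data results do not cover a recursion in which each estimate changes the stored curvature, and through it all later estimates.

This paper makes the following contributions.

(i) We remove the second condition in (1.3) and weaken the first to $p\log^7N_1=o(N_1)$. The estimating equation is that of JLY, with a wider bandwidth. We prove a finite-sample Bahadur representation, asymptotic normality, and equivalence to (1.2) uniformly over the whole stream. The errors must be conditionally symmetric, but may be heteroscedastic and have no moments. We add one distributional assumption to those of JLY: a lower bound on the error density on a neighbourhood of $[-\tau,\tau]$.

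(ii) For errors independent of the covariates, this added assumption can be dropped by perturbing a vanishing fraction of the responses, provided that $p\log^{10}N_1=o(N_1)$.

(iii) For centred Gaussian covariates and independent errors, $p=o(N_1)$ suffices with any uniformly vanishing bandwidths, including those of JLY. An example shows that $p/N_b\to0$ cannot be relaxed to a limit in $(0,1)$ for any regression equivariant estimator. Thus the range of dimensions in (i) is optimal up to logarithms.

Several ingredients are borrowed. Writing errors as Lipschitz functions of Gaussian variables follows Chatterjee (2009) and Lei, Bickel and El Karoui (2018). The latter also use symmetry to centre an M-estimator. The use of rotation invariance in (iii) follows El Karoui et al. (2013). The main new step is Lemma 4, which shows that the whole trajectory of the recursion is stable under changes of the errors, for every batch schedule. Its proof uses the dyadic decomposition of Rademacher (1922) and Menchoff (1923).

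Section 2 describes the estimator and states the main results. Section 3 treats Gaussian covariates and the lower bound, and Section 4 concludes. The proofs are in Appendix A.

## 2. Renewable parameter estimation

### 2.1. The smoothed curvature

Write $\psi=\ell_\tau'$ and $\chi(r)=\mathrm I(|r|\le\tau)$. For $h>0$, put

$$w_h(r)=\min\Big\{1,\max\Big(0,\frac{\tau+h-|r|}{2h}\Big)\Big\}, \tag{2.1}$$

and let $w_0=\chi$. For $0<h\le\tau$, this is the smoothed second derivative obtained from equation (2.1) of JLY. It is even and has Lipschitz constant $1/(2h)$.

### 2.2. The estimator for streaming data sets

Number the observations in order of arrival, identify $D_j$ with its index set, and let $j(i)$ be the batch containing $i$. The stream may be finite or infinite. The batch sizes $n_j\ge1$ and bandwidths $h_j$ are nonrandom. Starting from $H_0=0$ and any $\hat\beta_0$, equation (2.8) of JLY is

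$$H_{b-1}(\hat\beta_b-\hat\beta_{b-1})=\sum_{i\in D_b}X_i\psi(r_i),\qquad H_b=H_{b-1}+\sum_{i\in D_b}w_iX_iX_i^\top, \tag{2.2}$$

where $r_i=Y_i-X_i^\top\hat\beta_{j(i)}$ and $w_i=w_{h_{j(i)}}(r_i)$. Taking successive differences shows that the first $b$ updates are equivalent to

$$\sum_{i\le N_j}X_i\big\{\psi(r_i)-w_iX_i^\top(\hat\beta_j-\hat\beta_{j(i)})\big\}=0,\qquad j=1,\ldots,b. \tag{2.3}$$

### 2.3. Large sample properties

We use the following conditions.

**C1.** The matrix $\Sigma=E(XX^\top)$ is positive definite, and $P(|v^\top\Sigma^{-1/2}X|\ge Kt)\le2\exp(-t)$ for all unit vectors $v$ and all $t\ge0$.

**C2.** Given $X$, the law of $\varepsilon$ is symmetric about zero. For some $\eta>0$, its restriction to $[-\tau-\eta,\tau+\eta]$ has a density with values in $[f_0,f_1]$, where $f_0>0$. Also, $P(|\varepsilon|\le\tau\mid X)\ge a>0$.

**C3.** The bandwidths are positive, and $(N_l/N_j)^{1/2}\le h_j/h_l\le(N_l/N_j)^{1/4}$ for $l\le j$.

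**Remark 2.1.** Condition C1 is the tail bound in condition C2 of JLY, in standardized form. It allows an intercept and dependent coordinates. Condition C2 covers normal, Student and Cauchy errors. One may always take $a=2\tau f_0$, but we keep $a$ separate because $f_0$ tends to zero in the proof of Theorem 2.3.

Let $J=E\{\chi(\varepsilon)XX^\top\}$, $\Omega=E\{\psi^2(\varepsilon)XX^\top\}$ and $\|\alpha\|_*=(\alpha^\top\Sigma^{-1}\alpha)^{1/2}$. For $\alpha\ne0$, define

$$R_b(\alpha)=\frac{\sqrt{N_b}}{\|\alpha\|_*}\,\alpha^\top\Big\{\hat\beta_b-\beta_0-\frac1{N_b}\sum_{i\le N_b}J^{-1}X_i\psi(\varepsilon_i)\Big\}.$$

**Theorem 2.1.** *Assume C1–C3. There are positive constants $c_0,C_0,C$, depending only on $(K,\tau,\eta,a,f_1)$, with the following property. Suppose that $N_1\ge3$ and*

$$p\log^7N_1\le c_0N_1,\qquad h_1\le c_0,\qquad f_0^2N_jh_j^2\ge C_0\,p\log^3N_j\ \text{ for all }j. \tag{2.4}$$

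*Then there is an event $\mathcal G$ with $P(\mathcal G^c)\le C\sum_jN_j^{-2}\le2C/N_1$ on which every update (2.2) has a unique solution. For all $b\ge1$, $\alpha\neq0$ and $t>0$,*

$$P\big(\mathcal G\cap\{|R_b(\alpha)|>Cf_0^{-1}h_b^{1/2}\,t\}\big)\le2\exp(-t^2).$$

In the next two theorems, limits are taken as $N_1\to\infty$. The dimension, the batch schedule, the index $b$ and the nonrandom vector $\alpha\ne0$ may all vary with $N_1$. The constants in the assumptions stay fixed. Put

$$\tilde\sigma^2=\alpha^\top J^{-1}\Omega J^{-1}\alpha,\qquad \hat\sigma_b^2=N_b\,\alpha^\top H_b^{-1}V_bH_b^{-1}\alpha,\qquad V_b=\sum_{i\le N_b}\psi^2(r_i)X_iX_i^\top.$$

If $\varepsilon$ is independent of $X$, then $\tilde\sigma^2=\alpha^\top\Sigma^{-1}\alpha\,E\psi^2(\varepsilon)/\{E\chi(\varepsilon)\}^2$, as in JLY.

**Theorem 2.2.** *Assume C1 and C2, take $h_j=\tau(p/N_j)^{1/4}$, and let $p\log^7N_1=o(N_1)$.*

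*(i) We have $\|\Sigma^{1/2}(\hat\beta_b-\beta_0)\|_2=O_p(\sqrt{p/N_b})$, $\hat\sigma_b/\tilde\sigma\to1$ in probability, and*

$$\sqrt{N_b}\,\alpha^\top(\hat\beta_b-\beta_0)/\tilde\sigma\xrightarrow{L}\mathcal N(0,1). \tag{2.5}$$

*(ii) For any nonrandom set $\mathcal A$ of at most $N_1$ nonzero vectors, such as the coordinate vectors,*

$$\sup_{b\ge1}\max_{\alpha\in\mathcal A}\frac{\sqrt{N_b}\,|\alpha^\top(\hat\beta_b-\hat\beta_b^*)|}{\|\alpha\|_*}=o_p(1).$$

**Remark 2.2.** JLY take $h_j=o\{(pN_j)^{-1/2}/\log p\}$, so that the effect of smoothing can be bounded in absolute value and discarded. In our proof, symmetry removes the bias for any bandwidth. The bandwidth must instead exceed the error in a fitted value, which keeps the stored weights from reacting too sharply to earlier estimates.

The lower bound on the density can be supplied by randomization. Let $\xi_i$ be independent of each other and of the data. Each $\xi_i$ is uniform on $[-3\tau,3\tau]$ with probability $1/\log N_1$, and is zero otherwise.

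**Theorem 2.3.** *Assume C1. Let $\varepsilon$ be independent of $X$, with a fixed bounded symmetric density and $P(|\varepsilon|\le\tau)>0$. Compute $\hat\beta_b$ from the pairs $(X_i,Y_i+\xi_i)$ with $h_j=\tau(p/N_j)^{1/4}$. If $p\log^{10}N_1=o(N_1)$, then (2.5) holds with the variance $\tilde\sigma^2$ of the unperturbed model.*

The dimension conditions of Theorems 2.2 and 2.3 both follow from the first condition in (1.3) alone.

### 2.4. Algorithm

Each update is a convex minimization, and only $O(p^2)$ numbers pass from one batch to the next.

**Algorithm 1.** Set $H_0=V_0=0$ and $\hat\beta_0=0$. For $b=1,2,\ldots$:

1. Read $D_b$ and set $h_b=\tau(p/N_b)^{1/4}$.
2. Let $\hat\beta_b$ minimize $\frac12(\beta-\hat\beta_{b-1})^\top H_{b-1}(\beta-\hat\beta_{b-1})+\sum_{i\in D_b}\ell_\tau(Y_i-X_i^\top\beta)$.
3. Update $H_b$ and $V_b$, and discard $D_b$.
4. Report $\alpha^\top\hat\beta_b$ with standard error $\hat\sigma_b/\sqrt{N_b}$.

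If the initial batches are small, they can be pooled into $D_1$. When $p\to\infty$, pooling $p\log^8p$ observations is enough for Theorem 2.2.

## 3. The dimension threshold for Gaussian covariates

With Gaussian covariates, the logarithms disappear and smoothing is optional.

**Theorem 3.1.** *Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Let $\varepsilon$ be independent of $X$, with a fixed law satisfying $E\psi(\varepsilon)=0$, $E\psi^2(\varepsilon)>0$, $P(|\varepsilon|<\tau)>0$ and $P(|\varepsilon|=\tau)=0$. Suppose that $h_j\ge0$, $\sup_jh_j\to0$ and $p=o(N_1)$. Then (2.5) holds for every sequence of batch schedules, indices $b$ and nonrandom vectors $\alpha\neq0$.*

Let $\mathbf X$ be the design matrix and $\mathbf Y$ the response vector of $N$ observations. An estimator $T$ of $\beta_{0,1}$ is *regression equivariant* if $T(\mathbf X,\mathbf Y+\mathbf Xv)=T(\mathbf X,\mathbf Y)+v_1$ for all $v\in\mathbb R^p$. The first coordinates of (1.2) and (2.2) have this property when ties are broken equivariantly.

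**Theorem 3.2.** *Let $X\sim\mathcal N(0,I_p)$, and let $\varepsilon$ be independent of $X$ with density proportional to $\exp(-\ell_\tau)$. Take $\alpha=(1,0,\ldots,0)^\top$. If $p/N\to\kappa\in(0,1)$, then no sequence of regression equivariant estimators satisfies $\sqrt N(T-\beta_{0,1})/\tilde\sigma\xrightarrow{L}\mathcal N(0,1)$.*

This model meets the distributional assumptions of Theorems 2.2 and 3.1. Theorem 3.2 is a simple form of the variance inflation studied by El Karoui et al. (2013) and Donoho and Montanari (2015). We include it to show that the range of dimensions is sharp.

## 4. Conclusion

Under C1 and C2, and with a suitable bandwidth, the renewable Huber estimator supports full-data inference once the first batch exceeds the dimension by a power of a logarithm. No bias correction is needed, and later batches may be as small as one observation.

For general covariates, we have not proved this for the narrow bandwidths of JLY, and we do not claim that the exponent 7 is optimal. Our results take $\tau$ to be nonrandom and do not cover the penalized estimator.

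## Appendix A: Proof of main results

Put $x_i=\Sigma^{-1/2}X_i$, $\delta_j=\Sigma^{1/2}(\hat\beta_j-\beta_0)$ and $u_i=x_i^\top\delta_{j(i)}$. From now on, $H_j,V_j,J,\Omega$ are formed from the $x_i$, so that $aI\preceq J\preceq I$. We write $|\cdot|$ for the Euclidean norm, $|y|_I$ for the norm of the subvector indexed by $I$, and $\|\cdot\|$ for the spectral norm. Let $\lambda_j=\log N_j$ and $q_j=p\lambda_j^3$. Define

$$\Psi(y,u,t;h)=\psi(y-u)-w_h(y-u)(t-u),\qquad \Psi_i(t)=\Psi(\varepsilon_i,u_i,t;h_{j(i)}).$$

The function $\Psi_i$ is affine with slope $-w_i$, and (2.3) becomes

$$\sum_{i\le N_j}x_i\Psi_i(x_i^\top\delta_j)=0. \tag{A.1}$$

We repeatedly use the inequality

$$\Big|\sum_{i\in I}c_iy_ix_i\Big|\le\Big\|\sum_{i\in I}c_i^2x_ix_i^\top\Big\|^{1/2}|y|_I. \tag{A.2}$$

The *window* $W_j$ is the union of the batches $D_l$ with $l\le j$ and $N_l>N_j/2$. The set $\{1,\ldots,N_j\}$ is a disjoint union of windows $W_{j_0},W_{j_1},\ldots$, with $j_0=j$ and $N_{j_r}\le2^{-r}N_j$.

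Until Theorem 2.1 is proved, its assumptions are in force. The letter $C$ denotes constants depending only on $(K,\tau,\eta,a,f_1)$. In Lemmas 1–4, these do not depend on $c_0$, $C_0$ or the constant $L$ introduced below. We choose $L$ first, then $C_0$ large, and then $c_0$ small. In particular, we may assume that $N_1$ is large, that $2h_1\le\min(\eta,\tau,1)$, and that for all $j$,

$$q_j\lambda_j^4\le c_0N_j,\qquad q_j\le N_jh_j^2.$$

Let $e_i$ be $\varepsilon_i$ clipped to $[-\tau-\eta,\tau+\eta]$. Then $\psi(e_i)=\psi(\varepsilon_i)$ and $\chi(e_i)=\chi(\varepsilon_i)$. If $|u_i|\le h_{j(i)}$, replacing $\varepsilon_i$ by $e_i$ changes neither $w_i$ nor $\Psi_i$. We write $P_x$ for probability conditional on the covariates.

**Lemma 1.** *Let $e=(e_1,\ldots,e_n)$, let $A=-A\subset\mathbb R^n$ be Borel, and let $s>0$.*

*(a) If $g:A\to\mathbb R$ is odd and $\kappa$-Lipschitz, then $P_x(e\in A,\,|g(e)|>s)\le2\exp\{-f_0^2s^2/(2\kappa^2)\}$.*

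*(b) Suppose that $g:A\to\mathbb R^m$ is odd and that*

$$\|g(y)-g(\tilde y)\|_\infty\le\kappa\{s+\|g(\tilde y)\|_\infty\}|y-\tilde y|\qquad(y,\tilde y\in A).$$

*Then $P_x(e\in A,\,\|g(e)\|_\infty>s)\le2m\exp\{-f_0^2/(8\kappa^2)\}$.*

*Proof.* By C2, the conditional quantile function of each $e_i$ is $f_0^{-1}$-Lipschitz. Hence, under $P_x$, the vector $e$ is distributed as an $f_0^{-1}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.5) gives

$$E_x\exp[\theta\{\phi(e)-\phi(e')\}]\le\exp(\theta^2/f_0^2)$$

for every 1-Lipschitz $\phi$ and $\theta>0$, where $e'$ is an independent copy of $e$.

Let $B$ be a Borel set at distance at least $r$ from $-B$, and take $\phi=\operatorname{dist}(\cdot,B)$. By symmetry, $B$ and $-B$ have equal probability, so the left side is at least $P_x(e\in B)^2\exp(\theta r)$. Choosing $\theta=f_0^2r/2$ gives $P_x(e\in B)\le\exp(-f_0^2r^2/8)$.

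For (a), take $B=\{y\in A:g(y)>s\}$ and $r=2s/\kappa$. For (b), take $B_k=\{y\in A:g_k(y)=\|g(y)\|_\infty>s\}$. If $y\in B_k$ and $\tilde y\in-B_k$, then $g_k(y)-g_k(\tilde y)>s+\|g(\tilde y)\|_\infty$, so $|y-\tilde y|\ge1/\kappa$. Now sum over the $2m$ sets $\pm B_k$. □

Let $\gamma(y)=\big||y|-\tau\big|$ and $\omega(y;h)=\min\{1,4h/\gamma(y)\}$. Write $\omega_i=\omega(e_i;h_{j(i)})$.

**Lemma 2.** *Let $0<h\le\tau$ and $|u|,|\tilde u|\le h$. For all real $y,\tilde y,t$, we have $|w_h(y-u)-\chi(y)|\le\omega(y;h)^2$ and*

$$\big|\Psi(y,u,t;h)-\Psi(\tilde y,\tilde u,t;h)-\psi(y)+\psi(\tilde y)\big|\le3\Big(1+\frac{|t|}h\Big)\omega(y;h)\big(|y-\tilde y|+|u-\tilde u|\big).$$

*Proof.* Put $\Gamma(y,u)=\Psi(y,u,t;h)-\psi(y)$. If $\gamma(y)>2h$, then $w_h(y-u)=\chi(y)$ and $\Gamma(y,u)=-\chi(y)t$. Otherwise $\omega(y;h)=1$. This proves the first claim.

For $|u|\le h$, the function $\Gamma$ is bounded by $2h+|t|$, and is Lipschitz in each argument with constant $2+(|t|+h)/(2h)$. This gives the second claim when $\gamma(y)\le4h$.

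Suppose that $\gamma(y)>4h$. If $|y-\tilde y|<\gamma(y)/2$, both values of $\Gamma$ equal $-\chi(y)t$. Otherwise they differ by at most $4h(1+|t|/h)\le2(1+|t|/h)\,\omega(y;h)|y-\tilde y|$. □

**Lemma 3.** *Let $I\subset\{1,\ldots,N_b\}$ be nonrandom, and let each $c_i\in[0,1]$ be a function of $(x_i,\varepsilon_i)$. With probability at least $1-4N_b^{-8}$,*

$$\max_{i\le N_b}|x_i|^2\le Cp\lambda_b^2,\qquad\Big\|\sum_{i\in I}\big\{c_ix_ix_i^\top-E(c_ix_ix_i^\top)\big\}\Big\|\le C\big(\sqrt{|I|q_b}+q_b\big).$$

*Proof.* Applying C1 to each coordinate gives $P(|x_i|^2>100K^2p\lambda_b^2)\le2N_b^{-9}$. Replace $x_i$ by zero on this event. By C1 and Cauchy–Schwarz, each expectation changes by at most $CN_b^{-9/2}$ in norm.

The centred truncated summands have norm at most $R=Cp\lambda_b^2$. The sum of their second moments has norm at most $\nu=C|I|p\lambda_b^2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) bounds the probability of a deviation $s$ by $2p\exp\{-s^2/(2\nu+2Rs/3)\}$. Take $s=C(\sqrt{|I|q_b}+q_b)$. □

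The next lemma compares two runs of the recursion with the same covariates and with clipped errors $e$ and $\tilde e$. A tilde marks the second run. At stage $b$, put $d=|e-\tilde e|_{\{1,\ldots,N_b\}}$ and $\Delta_j=\delta_j-\tilde\delta_j$.

**Lemma 4.** *There are a constant $L\ge1$, depending only on $(K,\tau,\eta,a,f_1)$, and events $\mathcal G_0\supset\mathcal G_1\supset\cdots$, with $\mathcal G_0$ the whole space, such that the following hold for $b\ge1$.*

*(a) The event $\mathcal G_b$ is determined by $(x_i,e_i)_{i\le N_b}$ and is invariant under $e\mapsto-e$. Moreover, $P(\mathcal G_{b-1}\setminus\mathcal G_b)\le CN_b^{-2}$.*

*(b) On $\mathcal G_b$, the solution $\delta_b$ is unique and, for fixed covariates, is an odd function of $e$. Also, $\|H_b-N_bJ\|\le CN_bh_b$, $H_b\succeq(aN_b/2)I$, and*

$$\max_{i\le N_b}|x_i^\top\delta_b|\le h_b, \tag{A.3}$$

$$\max_{i\le N_l}|x_i^\top(\delta_b-\delta_l)|\le h_b\lambda_b\sqrt{\frac{N_b-N_l}{N_b}}\qquad\text{for all }l<b\text{ with }N_l>N_b/2. \tag{A.4}$$

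*(c) For any two runs in $\mathcal G_b$,*

$$|\Delta_b|\le Cd/\sqrt{N_b},\qquad|u-\tilde u|_{W_b}\le Ld. \tag{A.5}$$

*Proof.* We argue by induction on $b$. For $b=1$, all sums over earlier batches are empty.

*Step 1: a preliminary event.* For a large constant $C$, let $\mathcal B_b$ be the part of $\mathcal G_{b-1}$ on which the following hold:

- (B1) $\max_{i\le N_b}|x_i|^2\le Cp\lambda_b^2$, and $\|\sum_{i\in I}x_ix_i^\top\|\le C(|I|+q_b)$ for every interval $I\subset\{1,\ldots,N_b\}$.
- (B2) $\|\sum_{i\le N_b}\chi(e_i)x_ix_i^\top-N_bJ\|+\|\sum_{i\le N_b}\omega_i^2x_ix_i^\top\|\le CN_bh_b$.
- (B3) $|x_k^\top H_l^{-1}x_i|\le6K\lambda_b|H_l^{-1}x_i|$ for all $1\le l<b$, $i\le N_l$ and $k\in D_b$.

The density bound in C2 gives $E(\omega_i^2\mid x_i)\le32f_1h_{j(i)}+16h_{j(i)}^2/\eta^2$. By C3,

$$\sum_{i\le N_b}h_{j(i)}\le h_b\sum_{i\le N_b}(N_b/i)^{1/2}\le2N_bh_b.$$

Lemma 3 and a union bound therefore control (B1) and (B2). In (B3), $x_k$ is independent of the first $b-1$ batches, so C1 applies conditionally to each of at most $N_b^3$ triples. Thus $P(\mathcal G_{b-1}\setminus\mathcal B_b)\le CN_b^{-2}$. Since $\chi(e_i)$, $\omega_i$ and the earlier $H_l$ are even in $e$, the event $\mathcal B_b$ is invariant under $e\mapsto-e$.

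*Step 2: consequences of the induction hypothesis.* Let $j<b$, and take two runs in $\mathcal G_j$. For arbitrary real numbers $t_i$, we claim that

$$\Big|\sum_{i\le N_j}x_i\{\Psi_i(t_i)-\tilde\Psi_i(t_i)-\psi(e_i)+\psi(\tilde e_i)\}\Big|\le CL\Big(1+\frac{\max_i|t_i|}{h_j}\Big)\sqrt{N_jh_j}\,d, \tag{A.6}$$

$$|w-\tilde w|_{\{1,\ldots,N_j\}}\le CLd/h_j. \tag{A.7}$$

Split the indices into windows. By Lemma 2, (A.2), and (B2) and (A.5) at stage $j_r$, the window $W_{j_r}$ contributes at most

$$CL\big(1+\max_i|t_i|/h_j\big)\sqrt{N_{j_r}h_{j_r}}\,d$$

to (A.6). By (2.1), it contributes at most $Ld/h_{j_r}$ to (A.7). Condition C3 gives $N_{j_r}h_{j_r}\le2^{-r/2}N_jh_j$ and $1/h_{j_r}\le2^{-r/4}/h_j$. Summing over $r$ proves both claims.

*Step 3: the new fitted values.* Let $\bar t$ denote $t$ clipped to $[-h_b,h_b]$. Define $\varphi_i=\Psi_i$ for $i\le N_{b-1}$, and

$$\varphi_i(t)=\psi(e_i-\bar t)-(t-\bar t)\qquad(i\in D_b).$$

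Put $F(\delta)=\sum_{i\le N_b}x_i\varphi_i(x_i^\top\delta)$.

Each $\varphi_i$ is continuous and nonincreasing. It has slope $-1$ everywhere if $\chi(e_i)=1$ and $\omega_i<1$. The indicator of this condition is at least $\chi(e_i)-\omega_i^2$. By (B2), on $\mathcal B_b$ the map $-F$ is therefore the gradient of an $(aN_b/2)$-strongly convex function. For now, let $\delta_b$ denote its unique zero. It is odd in $e$.

Take two runs in $\mathcal B_b$, and put $g=(x_i^\top\delta_b)_{i\le N_b}$. Strong convexity gives

$$(aN_b/2)|\Delta_b|\le|F(\tilde\delta_b)|=|F(\tilde\delta_b)-\tilde F(\tilde\delta_b)|.$$

For $i\in D_b$, we have $|\varphi_i-\tilde\varphi_i|\le|e_i-\tilde e_i|$. For the earlier indices, we use (A.6), together with $h_{b-1}\ge h_b$ and $N_{b-1}h_{b-1}\le N_bh_b$. By (A.2) and (B1), the right side is at most

$$C\sqrt{N_b}\,d+CL(1+\|\tilde g\|_\infty/h_b)\sqrt{N_bh_b}\,d.$$

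We choose $c_0$ so that $L^2h_1\le1$. Then

$$|\Delta_b|\le C(1+\|\tilde g\|_\infty/h_b)\,d/\sqrt{N_b}. \tag{A.8}$$

Consequently, $g$ satisfies the hypothesis of Lemma 1(b) with $s=h_b$ and

$$\kappa=\frac{CL\sqrt p\,\lambda_b}{\sqrt{N_b}\,h_b}. \tag{A.9}$$

For large $C_0$, condition (2.4) gives $f_0^2/(8\kappa^2)\ge5\lambda_b$. Let $\mathcal B_b'$ be the part of $\mathcal B_b$ on which (A.3) holds. This event is invariant under $e\mapsto-e$, and $P(\mathcal B_b\setminus\mathcal B_b')\le2N_b^{-4}$.

On $\mathcal B_b'$, the clipping of $x_i^\top\delta_b$ is inactive, so $\delta_b$ solves the actual equation (A.1). The terms with $\chi(e_i)=1$ and $\omega_i<1$ make the actual convex objective strictly convex near $\delta_b$. Hence this is its only solution. Lemma 2 and (B2) give the claims about $H_b$. Finally, (A.8) gives the first bound in (A.5) for any two runs in $\mathcal B_b'$.

*Step 4: increments.* Take two runs in $\mathcal B_b'$, and let $l<j\le b$. Subtracting (A.1) at $l$ from (A.1) at $j$ gives

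$$H_l(\delta_j-\delta_l)=\sum_{N_l<k\le N_j}x_k\Psi_k(x_k^\top\delta_j).$$

Subtracting the same identity for the second run, we obtain

$$H_l(\Delta_j-\Delta_l)=\sum_{N_l<k\le N_j}x_kz_k-\sum_{i\le N_l}x_i(w_i-\tilde w_i)\,x_i^\top(\tilde\delta_j-\tilde\delta_l), \tag{A.10}$$

where $z_k=\Psi_k(x_k^\top\delta_j)-\tilde\Psi_k(x_k^\top\tilde\delta_j)$. By Lemma 2 and (A.3),

$$|z_k|\le7|e_k-\tilde e_k|+6|u_k-\tilde u_k|+|x_k^\top\Delta_j|. \tag{A.11}$$

Now let $j=b$ and $N_l>N_b/2$. Each index $k\in(N_l,N_b]$ lies either in $W_{b-1}$ or in $D_b$, and in the latter case $u_k-\tilde u_k=x_k^\top\Delta_b$. The induction hypothesis and Step 3 thus give $|z|\le CLd$. For such $k$ and for $i\le N_l$, conditions (B1) and (B3), the latter at stage $j(k)$, give

$$|x_k^\top H_l^{-1}x_i|\le C\sqrt p\,\lambda_b^2/N_b.$$

Put $g=(x_i^\top(\delta_b-\delta_l))_{i\le N_l}$, which is odd in $e$. Multiply (A.10) by $x_i^\top H_l^{-1}$. Bound the first sum by Cauchy–Schwarz, and the second by (A.2) and (A.7). This yields

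$$\|g-\tilde g\|_\infty\le\frac{CL\sqrt p\,\lambda_b^2\sqrt{N_b-N_l}}{N_b}\,d+\frac{CL\sqrt p\,\lambda_b}{\sqrt{N_b}\,h_b}\,\|\tilde g\|_\infty\,d.$$

This is the hypothesis of Lemma 1(b), with $\kappa$ as in (A.9) and $s$ equal to the right side of (A.4). For each $l$, the failure probability is at most $2N_b^{-4}$. Define $\mathcal G_b$ as the part of $\mathcal B_b'$ on which (A.4) holds. Parts (a) and (b) follow.

*Step 5: chaining over small batches.* It remains to prove the second bound in (A.5). Write $m=N_b$ and $q=q_b$.

Split the batches of $W_b$ into consecutive blocks. A block starts with the first unused batch $D_l$, called its head. It also contains all batches $D_j$ with $l<j\le b$ and $N_j-N_l\le q$, which form its tail. There are at most $1+m/(2q)$ blocks, and each tail contains at most $q$ observations.

For $k$ in the head $D_l$ of a block, put $v_k=|x_k^\top\Delta_l|$. For $k$ in its tail, put $v_k=\max_j|x_k^\top\Delta_j|$, where $j$ ranges over all batches of that block. Then $|u_k-\tilde u_k|\le v_k$, so it suffices to show that $|v|\le Ld$. By (B1) and the first bound in (A.5),

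$$\sum_{\text{blocks}}\ \sum_{k\in\text{block}}(x_k^\top\Delta_l)^2\le\sum_{\text{blocks}}C(|\text{block}|+q)\frac{d^2}m\le Cd^2.$$

For $0\le r\le\log_2m$, let $\mathcal I_r$ consist of the pairs

$$(j,j')=\big(l+2^rs,\ l+2^r(s+1)\big),\qquad s=0,1,\ldots,$$

where $D_l$ is a head and $D_{j'}$ belongs to its block. For fixed $r$, the index ranges $(N_j,N_{j'}]$ are disjoint and lie in tails.

By binary expansion, each difference $\Delta_j-\Delta_l$ within a block is a sum of increments over pairs from that block, with at most one pair for each $r$. Bound the absolute inner product of $x_k$ with each such increment by the root sum of squares over all pairs of that block in $\mathcal I_r$. Minkowski's inequality and (B1), applied to each tail, then give

$$|v|\le Cd+C\sum_r\Big(q\sum_{(j,j')\in\mathcal I_r}|\Delta_{j'}-\Delta_j|^2\Big)^{1/2}. \tag{A.12}$$

Using (2.1) on $W_b$ and (A.7) before it, we have $|w-\tilde w|_{\{1,\ldots,m\}}\le C(Ld+|v|)/h_b$. Apply (A.10) and (A.11) to a pair $(j,j')$. Since $N_j>m/2$, the bound (A.4) is available at stage $j'$, and $h_{j'}\le\sqrt2h_b$. Therefore

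$$|\Delta_{j'}-\Delta_j|^2\le\frac{Cq}{m^2}\sum_{N_j<k\le N_{j'}}\{(e_k-\tilde e_k)^2+v_k^2\}+\frac{C\lambda_b^2}{m}(Ld+|v|)^2\,\frac{N_{j'}-N_j}m.$$

The sum of these bounds over $\mathcal I_r$ is at most $C\lambda_b^2(Ld+|v|)^2/m$. Substituting in (A.12) gives

$$|v|\le C'd+C'\lambda_b^2\sqrt{q/m}\,(Ld+|v|)\le C'd+C'\sqrt{c_0}\,(Ld+|v|),$$

where $C'\ge1$ depends on neither $b$ nor $L$. Take $L=2C'$ and require $C'\sqrt{c_0}\le1/4$. Then $|v|\le Ld$, which completes the induction. □

**Proof of Theorem 2.1.** Let $\mathcal G=\bigcap_b\mathcal G_b$. Lemma 4 gives uniqueness and the bound on $P(\mathcal G^c)$. On $\mathcal G_b$, the vector

$$\varrho=N_bJ\delta_b-\sum_{i\le N_b}x_i\psi(e_i)$$

is an odd function of $e$. Take two runs in $\mathcal G_b$, subtract their equations (A.1), and write $t_i=x_i^\top\tilde\delta_b$. This gives

$$\varrho-\tilde\varrho=(N_bJ-H_b)\Delta_b+\sum_{i\le N_b}x_i\{\Psi_i(t_i)-\tilde\Psi_i(t_i)-\psi(e_i)+\psi(\tilde e_i)\}.$$

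By Lemma 4, the bound (A.6) now holds with $j=b$, and $|t_i|\le h_b$. Absorbing $L$ into $C$, we get $|\varrho-\tilde\varrho|\le C\sqrt{N_bh_b}\,d$.

With the unit vector $v=\Sigma^{-1/2}\alpha/\|\alpha\|_*$, we have $R_b(\alpha)=v^\top J^{-1}\varrho/\sqrt{N_b}$. For fixed covariates, this function is odd and $C\sqrt{h_b}$-Lipschitz on $\mathcal G_b$. Apply Lemma 1(a) and integrate over the covariates. □

**Proof of Theorem 2.2.** The bandwidths satisfy C3, and $h_1\to0$. Also,

$$N_jh_j^2/(p\lambda_j^3)=\tau^2\{N_j/(p\lambda_j^6)\}^{1/2}\to\infty$$

uniformly in $j$. So Theorem 2.1 applies for large $N_1$, and gives $E\{R_b(\alpha)^2\mathrm I(\mathcal G)\}\le Ch_b/f_0^2\to0$.

(i) With $s=\min\{\tau,1/(4f_1)\}$, condition C2 gives $E\{\psi^2(\varepsilon)\mid X\}\ge s^2/2$. Hence the eigenvalues of $\Omega$, and the ratio $\tilde\sigma/\|\alpha\|_*$, are bounded away from zero and infinity. By C1, the centred variables $v^\top J^{-1}x_i\psi(\varepsilon_i)$ have bounded third absolute moments. Lyapunov's theorem gives (2.5).

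Summing the second moments of the linear term and of the remainder over an orthonormal basis gives $E\{|\delta_b|^2\mathrm I(\mathcal G)\}=O(p/N_b)$.

On $\mathcal G$, we have $\|H_b/N_b-J\|\le Ch_b$ and $|\psi^2(r_i)-\psi^2(\varepsilon_i)|\le2\tau h_1$. Lemma 3, with $c_i=\psi^2(\varepsilon_i)/\tau^2$, then shows that $\|V_b/N_b-\Omega\|=o_p(1)$. Thus $\hat\sigma_b/\tilde\sigma\to1$ in probability.

(ii) For each $b$, also apply Theorem 2.1 to the stream consisting of the single batch $\{1,\ldots,N_b\}$, with bandwidth $h_b$. Its estimator is $\hat\beta_b^*$, its linear term is the same as that of $\hat\beta_b$, and its exceptional event has probability at most $CN_b^{-2}$.

Take $t=2\sqrt{\lambda_b}$ in both applications, and sum over $b$ and $\alpha\in\mathcal A$. With probability $1-O(1/N_1)$, the supremum in (ii) is at most

$$Cf_0^{-1}\sup_b(h_b\lambda_b)^{1/2}=O\{(p\lambda_1^4/N_1)^{1/8}\}=o(1).\qquad\square$$

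**Proof of Theorem 2.3.** Put $a=P(|\varepsilon|\le\tau)$. The error $\varepsilon+\xi$ is symmetric and independent of $X$, and its density has the same upper bound as that of $\varepsilon$. On $[-2\tau,2\tau]$, this density is at least $f_0=a/(6\tau\lambda_1)$. Also, $P(|\varepsilon+\xi|\le\tau)\ge a/2$ for large $N_1$.

Thus C2 holds with all constants fixed except $f_0$. For some $c>0$, uniformly in $j$ and $b$,

$$\frac{f_0^2N_jh_j^2}{p\lambda_j^3}\ge c\Big(\frac{N_j}{p\lambda_j^{10}}\Big)^{1/2}\to\infty,\qquad\frac{h_b^{1/2}}{f_0}\le C\Big(\frac{p\lambda_1^8}{N_1}\Big)^{1/8}\to0.$$

Theorem 2.1 and Lyapunov's theorem give (2.5) with the variance of the perturbed model. Its ratio to $\tilde\sigma^2$ tends to one, because $\psi$ and $\chi$ are bounded and $P(\xi\ne0)\to0$. □

**Proof of Theorem 3.1.** Put $a=P(|\varepsilon|\le\tau)$ and $S_j=\sum_{i\le N_j}x_i\psi(\varepsilon_i)$. Until uniqueness is shown, use any measurable choice of solutions based on the data seen so far. Fix a small $\zeta>0$. Here $C$ does not depend on $\zeta$, while $\theta$ denotes quantities that tend to zero with $\zeta$. Both may depend on $\tau$ and the law of $\varepsilon$, but not on $p$, $b$ or the schedule.

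With probability tending to one, the following hold for all $n\ge N_1$:

- (E1) $\|\sum_{i\in I}x_ix_i^\top\|\le C\{p+|I|\log(3n/|I|)\}$ for every nonempty $I\subset\{1,\ldots,n\}$. For intervals, the bound $C(|I|+p+\log n)$ also holds.
- (E2) $\|\sum_{i\le n}\chi(\varepsilon_i)x_ix_i^\top-anI_p\|\le\zeta n$ and $\#\{i\le n:\gamma(\varepsilon_i)\le2\zeta\}\le\theta n$.
- (E3) $|\sum_{i\le n}x_i\psi(\varepsilon_i)|\le\zeta^3n$.
- (E4) $\sum_{N_1<k\le n}(x_k^\top\nu_k)^2\le2n$, where $\nu_k$ is the unit vector along $\delta_{j(k)-1}$, or a fixed unit vector if $\delta_{j(k)-1}=0$.

Indeed, the largest singular value of an $r\times p$ standard Gaussian matrix exceeds $\sqrt r+\sqrt p+t$ with probability at most $\exp(-t^2/2)$. For $r\ge p$, the same bound holds for the probability that the smallest falls below $\sqrt r-\sqrt p-t$ (Davidson and Szarek, 2001, Theorem II.13). Union bounds give (E1). Conditioning on the errors and using the strong law gives (E2). Doob's inequality on dyadic ranges shows that (E3) fails with probability at most $Cp/(\zeta^6N_1)$. The summands in (E4) are independent $\chi^2_1$ variables, so the strong law applies.

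Work on this event, and define the nondecreasing sequence

$$M_j=\max_{l\le j}N_l^{-1/4}|S_l|+\sqrt p\,N_j^{1/4}.$$

Doob's inequality on dyadic ranges gives $EM_j^2\le CpN_j^{1/2}$. For large $N_1$, we have $h_j\le\zeta$ and, by (E3), $N_j^{-3/4}M_j\le2\zeta^3$ for all $j$. We show by induction that $\delta_j$ is unique and that

$$|\delta_j|\le(2/a)N_j^{-3/4}M_j,\qquad H_j\succeq(aN_j/2)I_p. \tag{A.13}$$

Assume (A.13) for all $j<b$. Fix such a $j$, put $q=p+\log N_j$, and consider a batch $D_l\subset W_j$. If $n_l\ge q$, then $|u|_{D_l}^2\le Cn_l|\delta_l|^2$ by (E1). If $n_l<q$, then $N_{l-1}\ge N_j/4$ for large $N_1$. In that case, (2.2), (E1) and $|\psi|\le\tau$ give

$$\sum_{k\in D_l}\{x_k^\top(\delta_l-\delta_{l-1})\}^2\le C(q/N_j)^2n_l.$$

Sum over the window, using (E4) for the terms $x_k^\top\delta_{l-1}$ of the small batches. Since $q^2/N_j\le Cp$, we obtain

$$|u|_{W_j}^2\le CN_j^{-1/2}M_j^2\le C\zeta^6N_j. \tag{A.14}$$

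Now take any $\delta$ with $|\delta|\le\zeta^2$, and set $u_i=x_i^\top\delta$ for $i\in D_b$. The $b$th update solves $F(\delta)=0$, where $F(\delta)=\sum_{i\le N_b}x_i\Psi_i(x_i^\top\delta)$. The map $-F$ is the gradient of a convex function.

By (A.14) and (E1), $\sum_{i\le N_b}u_i^2\le C\zeta^4N_b$. Hence the set

$$I=\{i\le N_b:\gamma(\varepsilon_i)\le2\zeta\ \text{ or }\ |u_i|>\zeta\}$$

has at most $\theta N_b$ elements, and $\|\sum_{i\in I}x_ix_i^\top\|\le\theta N_b$ by (E1).

Outside $I$, we have $w_i=\chi(\varepsilon_i)$ and $\Psi_i(t)=\psi(\varepsilon_i)-\chi(\varepsilon_i)t$. On $I$, the last identity has an error of at most $2|u_i|+|t|$. Split $\{1,\ldots,N_{b-1}\}$ into windows $W_{j_r}$, and use (A.2), (E2) and (A.14). This gives

$$\begin{aligned}|F(\delta)-S_b+aN_b\delta|&\le\theta N_b|\delta|+C\sum_r\min(\theta N_b,N_{j_r})^{1/2}N_{j_r}^{-1/4}M_b\\&\le\theta\big(N_b|\delta|+N_b^{1/4}M_b\big).\end{aligned} \tag{A.15}$$

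The last step uses $\min(y,z)^{1/2}\le y^{1/8}z^{3/8}$ and a geometric sum.

For small $\zeta$, the sphere $|\delta|=(2/a)N_b^{-3/4}M_b$ lies in $\{|\delta|\le\zeta^2\}$. Since $|S_b|\le N_b^{1/4}M_b$, the bound (A.15) gives $\delta^\top F(\delta)<0$ on this sphere. By convexity, $F$ has a zero, and all its zeros lie inside the sphere. At any zero,

$$\sum_{i\le N_b,\ i\notin I}\chi(\varepsilon_i)x_ix_i^\top\succeq(aN_b/2)I_p.$$

This gives local strict convexity, hence uniqueness, and also the bound on $H_b$. The induction is complete.

Put $\varrho=aN_b\delta_b-S_b$, with $\varrho=0$ if any of the first $b$ updates lacks a unique solution. By (A.15), $|\varrho|\le\theta N_b^{1/4}M_b$ with probability tending to one. As $\zeta$ is arbitrary, $|\varrho|=o_p(\sqrt{pN_b})$.

An orthogonal transformation of all the $x_i$ transforms $\varrho$ in the same way and preserves the law of $(x_i,\varepsilon_i)_i$. Thus $\varrho$ is spherically symmetric. For each nonrandom unit vector $v$, the conditional mean of $(v^\top\varrho)^2$ given $|\varrho|$ is $|\varrho|^2/p$. It follows that $v^\top\varrho=o_p(\sqrt{N_b})$, and the central limit theorem for $v^\top S_b$ proves (2.5). □

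**Proof of Theorem 3.2.** Integration by parts gives $E\psi^2(\varepsilon)=E\chi(\varepsilon)=:a$, so $\tilde\sigma^2=1/a$.

Let $z$ be the residual from projecting the first column of $\mathbf X$ on the other columns. Then $z=\mathbf Xv$ for some $v$ with $v_1=1$. Given the other columns, $z$ is the projection of a standard Gaussian vector on a subspace of dimension $N-p+1$. Thus $c=z/\sqrt N$ satisfies $|c|^2\to1-\kappa$ and $\max_i|c_i|\to0$ in probability.

Let $Q_0$ and $Q_1$ be the laws of $(\mathbf X,\mathbf Y)$ and $(\mathbf X,\mathbf Y+c)$. Suppose that $T$ has the stated limit. By equivariance, $\sqrt N(T-\beta_{0,1})$ converges to $\mathcal N(0,1/a)$ under $Q_0$ and to $\mathcal N(1,1/a)$ under $Q_1$. Comparing the probabilities that it exceeds $1/2$ gives

$$\liminf d_{\mathrm{TV}}(Q_0,Q_1)\ge2\Phi(\sqrt a/2)-1, \tag{A.16}$$

where $\Phi$ is the standard normal distribution function.

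Under $Q_0$, the log likelihood ratio is $\sum_i\{c_i\psi(\varepsilon_i)-\rho_i\}$, where

$$\rho_i=\ell_\tau(\varepsilon_i-c_i)-\ell_\tau(\varepsilon_i)+c_i\psi(\varepsilon_i)\in[0,c_i^2/2].$$

Given $\mathbf X$, the $\rho_i$ are independent, with means $ac_i^2/2+O(|c_i|^3)$. By Chebyshev's inequality and Lindeberg's theorem, the log likelihood ratio converges in law to $\mathcal N(-s^2/2,s^2)$, where $s^2=(1-\kappa)a$. Hence

$$d_{\mathrm{TV}}(Q_0,Q_1)=E_{Q_0}(1-dQ_1/dQ_0)_+\to2\Phi(s/2)-1.$$

Since $s<\sqrt a$, this contradicts (A.16). □

## References

Agrawalla, B., Balasubramanian, K. and Ghosal, P. (2026). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. *IEEE Transactions on Information Theory* **72** 447–477.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* **143** 1–40.

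Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces* **1** 317–366.

Donoho, D. L. and Montanari, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110** 14557–14562.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics* **1** 799–821.

Jiang, R., Liang, L. and Yu, K. (2024). Renewable Huber estimation method for streaming datasets. *Electronic Journal of Statistics* **18** 674–705.

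Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* **172** 983–1079.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Luo, L. and Song, P. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society: Series B* **82** 69–97.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics* **17** 382–400.

Menchoff, D. (1923). Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae* **4** 82–105.

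Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Annals of Statistics* **13** 1403–1417.

Rademacher, H. (1922). Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen* **87** 112–138.

Schifano, E., Wu, J., Wang, C., Yan, J. and Chen, M. (2016). Online updating of statistical inference in the big data setting. *Technometrics* **58** 393–403.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.
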